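\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[shortlabels]{enumitem}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Choosing the IV-LASSO First Stage with\\ Non-Gaussian and Heteroskedastic Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

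\begin{abstract}
The dictionary and penalty of a LASSO first stage can be chosen to minimize the approximate mean squared error (AMSE) of the instrumental variables estimator. The existing theory needs homoskedasticity and a first-stage error that is a smooth transformation of a Gaussian variable. We derive the AMSE for independent errors restricted only by moment conditions, so that they may be discrete, heavy tailed, and heteroskedastic. Up to an explicit remainder, the AMSE depends on the errors only through their covariance matrices. Under homoskedasticity, the criterion and selection rule of Ma, Navjeevan, and Salahub remain valid without modification. Under heteroskedasticity, variable selection adds a term that can dominate their criterion, and in general no rule attains the smallest AMSE component up to vanishing relative error. With sparsity $s$ and sample size $n$, every rule can incur regret of order $\sqrt{s/n}$. A robust criterion attains this order when $s=O(n^{5/11})$.
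\end{abstract}

\section{Introduction}

A researcher who estimates an instrumental variables (IV) first stage by LASSO has to pick a dictionary of technical instruments and a penalty. First-order theory gives no guidance, since all sufficiently accurate first stages lead to the same limiting distribution \citep{BCCH}. \citet{MNS}, henceforth MNS, rank the choices by the approximate mean squared error (AMSE) of the IV estimator. They show that the part of the AMSE specific to a candidate is an approximation cost plus a complexity cost. They also give a feasible rule that attains the smallest such component up to vanishing relative error.

These results rest on exact Stein identities, and so restrict the errors far more than the first-order theory does. The main theorems of MNS assume homoskedastic Gaussian errors. Their supplement allows a first-stage error $v_i=\psi(e_i)$, with $e_i$ Gaussian and $\psi$ smooth and bi-Lipschitz, if the structural error has a linear mean and a constant variance given $v_i$. This excludes binary treatments, heavy tails, and any heteroskedasticity. It also excludes the Laplace errors in their simulations, on the basis of which they suggest that the Gaussian AMSE may approximate the AMSE in more general models. Does it, and does their rule remain optimal?

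This paper answers both questions for independent errors with finitely many moments. Let $s$ denote the sparsity of a candidate first stage. Theorem~\ref{thm:main} shows that the AMSE agrees, up to an explicit remainder, with that of the Gaussian model having the same covariance matrices. It needs no density, no restriction on conditional moments, and no beta-min condition. Under homoskedasticity it follows that the criterion and the rule of MNS are valid for all such error laws. Under their partial beta-min condition, we also replace their $o(1)$ relative errors by the rate $s^{-1/2}+(s/n)^{1/3}$.

Heteroskedasticity changes the answer. The AMSE acquires a third term, which arises because the set of selected instruments is correlated with the structural errors. This term is zero for least squares on fixed instruments and negligible for the LASSO under homoskedasticity. Otherwise it can be of order $\sqrt{s/n}$, which exceeds the complexity cost $s^2/n$ when $s=o(n^{1/3})$. It also cannot be learned accurately from the data: we construct designs in which every rule misses the best AMSE by order $\sqrt{s/n}$ with positive probability. A heteroskedasticity-robust criterion attains this order for $s=O(n^{5/11})$. The same designs show that the relative rate $s^{-1/2}$ cannot be improved under homoskedasticity.

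The main step is a dimension reduction. Although the dictionary may have many more than $n$ columns and the selected set need not stabilize, we show that this set lies with high probability inside a \emph{nonrandom} set of $O(s)$ columns. The fit then depends on a fixed low-dimensional projection of the errors, and this projection can be coupled closely with a Gaussian vector.

The AMSE approach to instrument choice is due to \citet{DN}, building on \citet{Nagar}. \citet{DIN} allow heteroskedasticity for prespecified instrument sets, and the leverage-weighted bias in our robust criterion is familiar from work on many instruments \citep{HNWCS}. We take the decomposition of the squared error and the common-centering argument from MNS. Our dimension reduction adapts the counting argument by which \citet{BC} bound the size of the random selected set. The coupling bound follows the method of \citet{Bonis}, and its use at high order to obtain tail bounds follows \citet{FK}. Control of the LASSO model size through coordinates near the threshold appears, for Gaussian designs, in \citet{MM}.

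Section~\ref{sec:model} sets out the model and Section~\ref{sec:results} gives the results. All proofs are in the appendix.

\emph{Notation.} We write $[m]=\{1,\dots,m\}$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the Frobenius norm of a matrix, or the size of a set. For random $X$, $\|X\|_m=(\E|X|^m)^{1/m}$. For real $a$, $a_\pm=\max(\pm a,0)$.

\section{Model and Setup}\label{sec:model}

There is one endogenous regressor and there are no included controls. We condition on the instruments throughout, so that $\Pi_i=\E[x_i]$ is nonrandom in
\[
 y_i=\beta x_i+\eps_i,\qquad x_i=\Pi_i+v_i,\qquad i\in[n].
\]
Symbols without the index $i$ denote stacked vectors. The design and the error laws may change with $n$.

\begin{assumption}[Conditional Sampling]\label{as:1}
For a constant $K<\infty$:
\begin{enumerate}[(i)]
\item The pairs $(\eps_i,v_i)$ are independent and centered, with $\E[\eps_i^4+v_i^{24}]\le K$. Their covariance matrices $\Omega_i$ have eigenvalues at least $1/K$.
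\item $H:=|\Pi|^2/n\ge1/K$ and $\max_i|\Pi_i|\le K$.
\end{enumerate}
\end{assumption}

We have not tried to minimize the number of moments of $v_i$. Let $\Sigma_\eps$, $\Sigma_v$, and $\Sigma_{\eps v}$ be the diagonal matrices with entries $\E[\eps_i^2]$, $\E[v_i^2]$, and $\E[\eps_iv_i]$, and put $\bar\sigma^2=\max_i\E[v_i^2]$. We call the errors \emph{homoskedastic} if $\Omega_i$ does not depend on $i$, and then write $\Sigma_\eps=\sigma_\eps^2I$ and $\Sigma_{\eps v}=\sigma_{\eps v}I$.

\subsection{Candidate First Stages and the IV Estimator}

The number $J$ of candidates is fixed. Candidate $c\in[J]$ is a nonrandom dictionary $Z_c\in\R^{n\times p_c}$ with a nonrandom penalty $\lambda_c$. Its first stage and IV estimator are
\[
 \wh\pi_c\in\argmin_\pi\Big\{\frac{|x-Z_c\pi|^2}{2n}+\lambda_c\sum_j|\pi_j|\Big\},\qquad
 \wh\Pi_c=Z_c\wh\pi_c,\qquad
 \wh\beta_c=\frac{\wh\Pi_c'y}{\wh\Pi_c'x},
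\]
with $\wh\beta_c=0$ if $\wh\Pi_c=0$. Put
\[
 \wh h_c=\frac{\wh\Pi_c'x}{n},\qquad h_c=\frac{\E[\wh\Pi_c'\Pi]}{n},\qquad
 \mathcal A_c=\min_{a\in\R}\frac{\E|\wh\Pi_c-a\Pi|^2}{n}.
\]
The minimum is attained at $a=h_c/H$.

We use exactly the decomposition that MNS construct in the proof of their Theorem~1. With
\[
 \Gamma_c=\frac{\eps'\wh\Pi_c}{\sqrt n\,h_c},\qquad
 \Delta_c=\frac{\wh h_c-h_c}{h_c},\qquad
 L_n=\frac{\eps'\Pi}{\sqrt n\,H},\qquad q=\frac{v'\Pi}{nH},
\]
set $\Lambda_c=\Gamma_c-\Delta_cL_n$, $C_0=(1-q)^2L_n^2$, and $Q_c=\Lambda_c^2-C_0$. Define $r_c$ by
\begin{equation}\label{eq:decomp}
 n(\wh\beta_c-\beta)^2=C_0+Q_c+r_c .
\end{equation}
The AMSE is $\E[C_0+Q_c]$, and its candidate-specific component is $\bar Q_c=\E[Q_c]$. The \emph{regret} of a data-dependent choice $\check c$ is $\bar Q_{\check c}-\min_c\bar Q_c$. As in MNS and \citet{DN}, we control $r_c$ in probability, so our results concern the AMSE and not the exact mean squared error.

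\subsection{The Effective Dimension and the Gaussian Comparison Model}

Let $E_c=\{j:|Z_{c,j}'(x-\wh\Pi_c)|=n\lambda_c\}$ be the equicorrelation set, where $Z_{c,j}$ is column $j$ of $Z_c$. Let $P_c$ be the orthogonal projection onto the span of these columns. The effective dimension is $d_c=\tr P_c$.

The \emph{Gaussian comparison model} replaces $(\eps_i,v_i)$ by independent pairs $(\wt\eps_i,\wt v_i)\sim N(0,\Omega_i)$ and keeps everything else. A tilde marks quantities computed in this model. We will need
\[
 \nu_c=\E[\wt\Pi_c],\qquad \wt h_c=\nu_c'\Pi/n,\qquad D_c=\E[\tr(\Sigma_{\eps v}\wt P_c)],
\]
where $\wt\Pi_c$ is the LASSO fit to $\wt x=\Pi+\wt v$.

\section{Main Results}\label{sec:results}

We first state the conditions on the candidates. We then characterize the AMSE (Theorem~\ref{thm:main}), bound the regret of two feasible rules (Theorem~\ref{thm:feasible}), and give lower bounds for every rule (Theorem~\ref{thm:lower}).

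\subsection{Conditions on the Candidate First Stages}

For each $c$, fix a vector $\pi_c^0$ with support $T_c$ of size $s_c\ge1$. Fix $c_\lambda>1$ and put $L_\lambda=(c_\lambda+1)/(c_\lambda-1)$. The restricted eigenvalue $\kappa_c$ is the minimum of $\sqrt{s_c/n}\,|Z_c\pi|/\sum_{j\in T_c}|\pi_j|$ over $\pi\ne0$ with $\sum_{j\notin T_c}|\pi_j|\le L_\lambda\sum_{j\in T_c}|\pi_j|$. The sparse eigenvalues $\phi_{\max,c}(m)$ and $\phi_{\min,c}(m)$ are the extreme values of $|Z_c\pi|^2/(n|\pi|^2)$ over $\pi\neq0$ with at most $m$ nonzero entries. Let $\ell_c=\log(2p_cn^3)$.

\begin{assumption}[First-Stage Convergence]\label{as:2}
For positive constants $C_a,\kappa_0,\underline\phi,\overline\phi$ and a constant $\vartheta>4L_\lambda^2\overline\phi/\kappa_0^2$, each candidate satisfies:
\begin{enumerate}[(i)]
\item Every column of $Z_c$ has norm $\sqrt n$, and its entries are bounded by $K$ in absolute value.
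\item $|\Pi-Z_c\pi_c^0|\le C_a\sqrt{s_c}$.
\item $\lambda_c\ge c_\lambda\bar\sigma\sqrt{2\ell_c/n}$.
\item $\kappa_c\ge\kappa_0$, $\phi_{\max,c}(\lceil\vartheta s_c\rceil)\le\overline\phi$, and $\phi_{\min,c}(\lceil(\vartheta+1)s_c\rceil)\ge\underline\phi$.
\item $\sqrt{s_c}\lambda_c\to0$, $s_c^2\ell_c/n\to0$, and $\ell_c\le Kn^{1/3}$.
\end{enumerate}
\end{assumption}

Assumptions~\ref{as:1} and~\ref{as:2} are implied by Assumptions~S1 and~S2 of MNS, under which they prove their non-Gaussian results. For exactly Gaussian homoskedastic errors, their main text permits unbounded $\Pi_i$ and dictionary entries, a smaller penalty, and weaker growth conditions. We do not recover that additional generality.

The following result underlies all of our expansions.

\begin{prop}[A Nonrandom Envelope for the Selected Set]\label{prop:env}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold. For each $c$ and all large $n$ there is a nonrandom set $\bar E_c\subseteq[p_c]$ with $|\bar E_c|<\lceil\vartheta s_c\rceil$ such that
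\[
 \P(E_c\not\subseteq\bar E_c)+\P(\wt E_c\not\subseteq\bar E_c)=O(n^{-3}).
\]
\end{prop}

No irrepresentable condition is imposed, and $\bar E_c$ need not be contained in $T_c$. It consists of the columns whose \emph{expected} inner product with the Gaussian residual is at least a fixed fraction of the threshold $n\lambda_c$.

\subsection{The AMSE Criterion}

For homoskedastic errors, the criterion of MNS is
\[
 S_c=\frac{\sigma_\eps^2\mathcal A_c}{h_c^2}+\frac{\sigma_{\eps v}^2\E[d_c^2+d_c]}{nh_c^2}.
\]
For general errors we define
\begin{equation}\label{eq:Sstar}
 S_c^*=\underbrace{\frac{\nu_c'\Sigma_\eps\nu_c}{n\wt h_c^2}-\frac{\Pi'\Sigma_\eps\Pi}{nH^2}}_{\text{approximation}}
 +\underbrace{\frac{D_c^2}{n\wt h_c^2}}_{\text{complexity}}
 +\underbrace{\frac{2\nu_c'\Sigma_{\eps v}\E[\wt P_c\wt\eps]}{n\wt h_c^2}}_{\text{selection}} .
\end{equation}
It depends on the error laws only through $\Omega_1,\dots,\Omega_n$. Our bounds are stated in terms of
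\[
 R_c=\mathcal A_c+\frac{s_c^2}{n},\qquad
 \delta_c=\sqrt{\frac{s_cR_c}{n}},\qquad
 \omega_c=\Big(\frac{s_c}{n}\Big)^{1/3}\frac{s_c^2}{n}.
\]
The assumptions imply $\mathcal A_c=O(s_c\lambda_c^2)$, and hence $R_c\to0$. By definition,
\begin{equation}\label{eq:relative}
 \delta_c+\omega_c\le\{s_c^{-1/2}+(s_c/n)^{1/3}\}R_c .
\end{equation}

\begin{theorem}[Infeasible AMSE Criterion]\label{thm:main}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold. For every candidate, the terms in \eqref{eq:decomp} satisfy:
\begin{enumerate}[(i)]
\item $\E[C_0]=\Pi'\Sigma_\eps\Pi/(nH^2)+O(n^{-1})$ and $r_c=O_p(\delta_c)$.
\item $\bar Q_c=S_c^*+O(\delta_c)$.
\item If the errors are homoskedastic, $\bar Q_c=S_c+O(\delta_c+\omega_c)$.
\end{enumerate}
\end{theorem}

Applying part (ii) to both models shows that $\bar Q_c$ is within $O(\delta_c)$ of its Gaussian counterpart. This proves the approximation suggested by the simulations of MNS.

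Two features of \eqref{eq:Sstar} are specific to heteroskedasticity. The approximation term need not be positive, since $\Pi$ need not be the efficient instrument. In addition, the selection term matters. The vector $\E[\wt P_c\wt\eps]$ is the mean of the structural errors along the selected directions, and its length can be of order $\sqrt{s_c}$. It is nearly orthogonal to $\nu_c$, because $\nu_c$ always lies close to the selected span. Once $\E[\eps_iv_i]$ varies with $i$, the vector $\Sigma_{\eps v}\nu_c$ need not lie close to that span, and the selection term can be of order $\sqrt{s_c/n}$.

\subsection{Feasible Candidate Selection}

Let $\check\beta$ be a pilot estimate with $\check\beta-\beta=O_p(n^{-1/2})$, for instance any of the $\wh\beta_c$. Put $\wh\eps=y-\check\beta x$, $\wh\sigma_\eps^2=|\wh\eps|^2/n$, and $\wh\sigma_{\eps v}=\wh\eps'x/n$. The feasible criterion of MNS and our robust criterion are
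\[
 \wh S_c=\frac{\wh\sigma_\eps^2|\wh\Pi_c|^2+\wh\sigma_{\eps v}^2(d_c^2+d_c)}{n\wh h_c^2},
 \qquad
 \wh S_c^*=\frac{\sum_i\wh\eps_i^2\wh\Pi_{c,i}^2+\big(\sum_iP_{c,ii}\wh\eps_ix_i\big)^2}{n\wh h_c^2},
\]
both set to $+\infty$ if $\wh h_c=0$. The second is a sandwich variance \citep{White} plus a squared bias estimate. Let $\wh c$ and $\wh c^{\,*}$ be their smallest minimizers. Both criteria involve $P_c$, which is discontinuous in the data, so they require the following result.

\begin{prop}[Concentration of the Weighted Effective Dimension]\label{prop:rank}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold. For nonrandom diagonal matrices $A$ with uniformly bounded entries,
\[
 \E\big|\tr(AP_c)-\E[\tr(A\wt P_c)]\big|=O\big(\sqrt{s_c}+s_c(s_c/n)^{1/3}\big).
\]
For Gaussian errors the bound is $O(\sqrt{s_c})$.
\end{prop}

This proposition is the only source of $\omega_c$, which can therefore be omitted from Theorems~\ref{thm:main} and~\ref{thm:feasible} when the errors are Gaussian.

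\begin{theorem}[Feasible AMSE Selection]\label{thm:feasible}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold.
\begin{enumerate}[(i)]
\item If the errors are homoskedastic, then with $B_n=\wh\sigma_\eps^2(1-2q)/H$,
\[
 \wh S_c=B_n+\bar Q_c+O_p(\delta_c+\omega_c).
\]
The regret of $\wh c$ is $O_p(\max_c\{\delta_c+\omega_c\})$.
\item In general,
\[
 \wh S_c^*=\frac{\Pi'\Sigma_\eps\Pi}{nH^2}+\bar Q_c+O_p\big(\sqrt{s_c/n}+\omega_c\big).
\]
The regret of $\wh c^{\,*}$ is $O_p(\max_c\{\sqrt{s_c/n}+\omega_c\})$.
\end{enumerate}
\end{theorem}

These bounds are additive. They become relative bounds when $\bar Q_c$ is large enough.

\begin{corollary}[Relative Errors]\label{cor}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold.
\begin{enumerate}[(i)]
\item Let the errors be homoskedastic with $|\sigma_{\eps v}|$ bounded away from zero. Suppose $s_c\to\infty$ and $\liminf\E[d_c]/s_c>0$ for every $c$. With $\tau_n=\max_c\{s_c^{-1/2}+(s_c/n)^{1/3}\}\to0$,
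\[
 \frac{\bar Q_c}{S_c}=1+O(\tau_n),\quad
 \frac{|r_c|+|\wh S_c-B_n-\bar Q_c|}{\bar Q_c}=O_p(\tau_n),\quad
 \frac{\bar Q_{\wh c}}{\min_c\bar Q_c}=1+O_p(\tau_n).
\]
\item For general errors, if $\liminf|D_c|/s_c>0$ and $n\lambda_c=o(s_c^{3/2})$ for every $c$, then $\bar Q_{\wh c^{\,*}}/\min_c\bar Q_c\to_p1$.
\end{enumerate}
\end{corollary}

The partial beta-min condition of MNS (their Assumption~3) implies the conditions on $s_c$ and $d_c$ in part (i). That part therefore gives all conclusions of their Theorems~1 and~2, with rates, and contains their non-Gaussian Theorems~S1 and~S2. It applies to their Laplace errors and to discrete errors. For $\lambda_c\asymp\sqrt{\ell_c/n}$, the growth condition in part (ii) is $s_c\gg(n\ell_c)^{1/3}$.

\subsection{Limits on Candidate Selection}

The next theorem applies to every selection rule, even one that knows $\beta$ and the error laws.

\begin{theorem}[Lower Bounds on Regret]\label{thm:lower}
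Let $n\to\infty$ through multiples of $8k$, where $k=k_n$ is a power of four with $\log^2n=o(k)$ and $k^2\log n=o(n)$. Put $s=2k+2$. In each case below there are two candidates with $s_c=s$, and two Gaussian models $\P_+$ and $\P_-$ that differ only in $\Pi$, satisfying Assumptions~\ref{as:1} and~\ref{as:2} and the partial beta-min condition of MNS, with the following property. For some $\epsilon>0$, all large $n$, and every rule $\check c$,
\[
 \max_\pm\P_\pm\Big(\bar Q_{\check c}-\min_c\bar Q_c\ge\epsilon\,a_n\Big)\ge\epsilon .
\]
\begin{enumerate}[(i)]
\item The errors are homoskedastic and $a_n=s^{3/2}/n$. Here $\bar Q_c\asymp s^2/n$.
\item The errors have unit variances, $\E[\eps_iv_i]\in\{1/4,3/4\}$, and $a_n=\sqrt{s/n}$. If also $s=o(n^{1/3})$, then $\bar Q_c\asymp\sqrt{s/n}$ and $R_c=o(\bar Q_c)$.
\end{enumerate}
\end{theorem}

Part (ii) shows that neither main theorem of MNS extends to heteroskedastic errors. For $s=o(n^{1/3})$, their criterion is of smaller order than $\bar Q_c$ in this example, whatever bounded values are used for $\sigma_\eps^2$ and $\sigma_{\eps v}$. Moreover, no rule achieves $\bar Q_{\check c}/\min_c\bar Q_c\to_p1$ under both models. The threshold in Corollary~\ref{cor}(ii) is thus sharp up to a logarithm when $p_c$ is polynomial in $n$.

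Theorems~\ref{thm:feasible} and~\ref{thm:lower} also identify the minimax order of the regret in terms of $s=\max_cs_c\gg\log^2n$. Under heteroskedasticity it is $\sqrt{s/n}$, attained by $\wh c^{\,*}$, if $s=O(n^{5/11})$. Under homoskedasticity with $n\lambda_c^2=O(s)$ it is $s^{3/2}/n$, attained by the rule of MNS, if $s=O(n^{2/5})$. For Gaussian errors these two upper limits on $s$ are not needed. For other errors we do not know whether they can be removed.

\appendix

\section{Notation and Preliminary Reductions}\label{app:A}

We work with one candidate at a time, drop its subscript, and take $n$ large. The letter $C$ and the constants in $O(\cdot)$ depend only on the constants in the assumptions. Write $z_j=Z_j/\sqrt n$ for the unit columns and $\bar\lambda=\sqrt n\lambda$, so that $\bar\lambda\ge\sqrt\ell/C\to\infty$. Note that $n\delta=\sqrt{snR}\ge s^{3/2}$.

\subsection{Standard Facts}\label{app:facts}

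\paragraph{LASSO geometry.} For any dictionary, the fit and the residual are unique and are one-Lipschitz functions of the response. The fit is no longer than the response and lies in the span of the equicorrelation columns. Its Jacobian is almost everywhere the projection onto that span \citep{TT}. A vector $\sum_j\gamma_jz_j$ with residual $u$ is the fit if $|z_j'u|\le\bar\lambda$ and $\gamma_jz_j'u=\bar\lambda|\gamma_j|$ for all $j$, and every solution satisfies these Karush--Kuhn--Tucker (KKT) conditions.

Under Assumption~\ref{as:2}, the following deterministic bound holds (\citealp[Lemma~6]{BCCH}; in this form, MNS, Lemma~F.1):
\begin{equation}\label{eq:pred}
 \max_j|z_j'v|\le\bar\lambda/c_\lambda\quad\Longrightarrow\quad
 |\wh\Pi-\Pi|\le3C_a\sqrt s+2(1+c_\lambda^{-1})\bar\lambda\sqrt s/\kappa_0 .
\end{equation}
If $P_B$ projects onto the columns in a set $B$ with $|B|\le\lceil\vartheta s\rceil$, then parts (i) and (iv) of that assumption give
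\begin{equation}\label{eq:lev}
 \max_i(P_B)_{ii}\le K^2|B|/(n\underline\phi)\le Cs/n .
\end{equation}

\paragraph{Probability inequalities.} For independent random vectors and $m\ge2$, symmetrization and the Khintchine--Kahane inequality give
\begin{equation}\label{eq:MZ}
 \Big\|\sum_i(X_i-\E X_i)\Big\|_m\le2\sqrt m\,\Big\|\sum_i|X_i|^2\Big\|_{m/2}^{1/2}
 \le2\sqrt m\Big(\sum_i\|X_i\|_m^2\Big)^{1/2}.
\end{equation}
For a one-Lipschitz real function $f$, Gaussian concentration and Assumption~\ref{as:2}(iii) give
\begin{equation}\label{eq:conc}
 \P\big(|f(\wt v)-\E f(\wt v)|>\bar\lambda/c_\lambda\big)\le2e^{-\ell}=1/(pn^3).
\end{equation}
We also use Gaussian integration by parts and the Gaussian Poincar\'e inequality, always for locally Lipschitz functions whose values and gradients grow polynomially. Finally, if $g\sim N(0,I_n)$ and $f:\R^n\to\R^n$ is Lipschitz with Jacobian $\mathrm Df$, then Theorem~2.2 of \citet{BZ} states that
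\begin{equation}\label{eq:BZ}
 \Var\{\tr\mathrm Df(g)\}\le\E\tr\{\mathrm Df(g)^2\}+\E|\mathrm Df(g)'g|^2 .
\end{equation}

\subsection{Reduction to the Envelope}\label{app:red}

This subsection uses Proposition~\ref{prop:env}, the bound \eqref{eq:nu} from its proof, and Lemma~\ref{lem:coupling}. Their proofs rely only on Section~\ref{app:facts} and, for the proposition, on the lemma.

\paragraph{The restricted fit.} Let $\bar P=P_{\bar E}$, and let $\mu(w)$ be the LASSO fit to $w$ using only the columns in $\bar E$. It depends on $w$ only through $\bar Pw$. Write $\mu=\mu(x)$, $\wt\mu=\mu(\wt x)$, and $\mu^0=\mu(\Pi)$. On $\mathcal G=\{E\subseteq\bar E\}$ we have $\wh\Pi=\mu$, and the full and restricted problems have the same equicorrelation set.

By \eqref{eq:MZ}, the centered versions of $|x|^2$ and $|\eps|^2$ have norm $O(\sqrt n)$ in $L^{12}$ and $L^2$, respectively. For $0\le m\le8$ we have $(|x|^2/n)^{m/2}\le C+C\{(|x|^2-\E|x|^2)/n\}^{12}$. Since $\P(\mathcal G^c)\le Cn^{-3}$, it follows that $\E[|x|^m\ind_{\mathcal G^c}]\le Cn^{m/2-3}$, and then that
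\[
 \E[|\eps|^2|x|^2\ind_{\mathcal G^c}]
 \le Cn\,\E[|x|^2\ind_{\mathcal G^c}]+C\sqrt n\,\E[|x|^4\ind_{\mathcal G^c}]^{1/2}\le C .
\]
Both fits have norm at most $|x|$, so
\begin{equation}\label{eq:replace}
\begin{gathered}
 \|\wh\Pi-\mu\|_2\le C/n,\qquad \|x'(\wh\Pi-\mu)\|_4\le Cn^{1/4},\\
 \|x'(\wh\Pi-\mu)\|_2+\|\eps'(\wh\Pi-\mu)\|_2+\big|\E(\eps'\wh\Pi)^2-\E(\eps'\mu)^2\big|\le C .
\end{gathered}
\end{equation}
In the same way, computing $\nu$, $D$, and $\E[\wt P\wt\eps]$ from the restricted fit changes each by $O(1/n)$. Since $\wt h-H\to0$ by \eqref{eq:nu}, this changes $S^*$ by $O(1/n)$. Outside the proof of Proposition~\ref{prop:env}, we therefore let $\nu$, $\wt h$, $D$, and $\wt P$ refer to the restricted fit. In particular, $\nu=\E\wt\mu=\bar P\nu$ and $|D|\le Cs$.

\paragraph{Moments and coupling.} Inequality \eqref{eq:MZ} gives $\|a'\eps\|_4+\|a'v\|_4\le C|a|$ for nonrandom $a$. Together with $|\mu-\mu^0|\le|\bar Pv|$ and $|\nu-\mu^0|\le\E|\bar P\wt v|$, it also gives
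\begin{equation}\label{eq:mom}
 \|\bar P\eps\|_4+\|\bar Pv\|_{24}+\|\mu-\mu^0\|_{24}+\|\mu-\nu\|_{24}\le C\sqrt s .
\end{equation}
In the Gaussian model these bounds hold for every fixed moment. By Lemma~\ref{lem:coupling} with $m=2$ and \eqref{eq:lev}, we can place the two models on one probability space so that
\begin{equation}\label{eq:W}
 W:=|\bar P(\eps-\wt\eps)|+|\bar P(v-\wt v)|\quad\text{satisfies}\quad\|W\|_2\le Cs/\sqrt n .
\end{equation}
Then $|\mu-\wt\mu|\le W$. For Gaussian errors we take $W=0$.

\paragraph{Population quantities.} By \eqref{eq:nu}, $|\nu-\Pi|\le C\sqrt s\bar\lambda=o(\sqrt n)$. With \eqref{eq:replace}--\eqref{eq:W} this gives
\begin{equation}\label{eq:h}
 \wt h-H=O(\sqrt s\lambda),\qquad h-\wt h=O(s/n),\qquad \mathcal A=O(s\lambda^2).
\end{equation}
Thus $R\to0$, and $h$ and $\wt h$ are bounded and bounded away from zero. Put
\[
 b=\mu^0-(h/H)\Pi,\qquad M=\mu-(h/H)\Pi=b+(\mu-\mu^0).
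\]
We have $|b|\le\sqrt{n\mathcal A}+\|\wh\Pi-\mu^0\|_2$, and $\mu-\mu^0$ lies in the range of $\bar P$. Hence \eqref{eq:mom} gives
\begin{equation}\label{eq:M}
 |b|+\|\eps'M\|_2+\|v'M\|_2\le C\sqrt{nR},\qquad\text{and so}\qquad\|\Gamma-L_n\|_2\le C\sqrt R .
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Step 1: Part (i).} We have $\E L_n^2=\Pi'\Sigma_\eps\Pi/(nH^2)$, $\|L_n\|_4\le C$, and $\|q\|_4\le C/\sqrt n$. By independence,
\begin{equation}\label{eq:third}
 \E[qL_n^2]=\frac{1}{n^2H^3}\sum_i\Pi_i^3\E[v_i\eps_i^2]=O(1/n).
\end{equation}
This gives the expansion of $\E[C_0]$. By Lemma~\ref{lem:den}, $\Delta=O_p(\sqrt{s/n})$. With probability tending to one, $\sqrt n(\wh\beta-\beta)=\Gamma/(1+\Delta)$, and by \eqref{eq:M},
\[
 \sqrt n(\wh\beta-\beta)-\Lambda=-\Delta(\Gamma-L_n)+\frac{\Gamma\Delta^2}{1+\Delta}=O_p(\delta).
\]
Since $\Lambda=O_p(1)$, it follows that $r=n(\wh\beta-\beta)^2-\Lambda^2=O_p(\delta)$.

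\emph{Step 2: $\E\Lambda^2=\E\Gamma^2+O(\delta)$.} Expand
\[
 \E\Lambda^2-\E\Gamma^2=-2\E[\Delta L_n^2]-2\E[\Delta L_n(\Gamma-L_n)]+\E[\Delta^2L_n^2].
\]
The first expectation is $O(\delta)$ by \eqref{eq:third} and the second bound in Lemma~\ref{lem:den}. The other two are bounded by $\|\Delta\|_4\|L_n\|_4\|\Gamma-L_n\|_2\le C\delta$ and $\|\Delta\|_4^2\|L_n\|_4^2\le Cs/n$.

\emph{Step 3: Part (ii).} Divide the identity in Lemma~\ref{lem:num} by $nh^2$. Its right side is $O(n)$, so by \eqref{eq:h} we may replace $h$ by $\wt h$ there at a cost of $O(s/n)$. We obtain $\E\Gamma^2=\Pi'\Sigma_\eps\Pi/(nH^2)+S^*+O(\delta)$. Steps 1 and 2 now give $\bar Q=S^*+O(\delta)$.

\emph{Step 4: Part (iii).} Let the errors be homoskedastic and put $\dist(w)=\min_a|w-a\Pi|$. The approximation term in \eqref{eq:Sstar} equals $\sigma_\eps^2\dist(\nu)^2/(n\wt h^2)$. By the triangle inequality,
\begin{equation}\label{eq:dist}
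 |\dist(\nu)-\sqrt{n\mathcal A}|\le\|\wh\Pi-\nu\|_2\le C\sqrt s ,
\end{equation}
so $\dist(\nu)^2/n=\mathcal A+O(\delta)$. For the complexity term, $D=\sigma_{\eps v}\E\wt d$. We have $d\le Cs$ on $\mathcal G$ and $d\le n$ always, so Proposition~\ref{prop:rank} gives
\begin{equation}\label{eq:d2}
 \E\big|d^2+d-(\E\wt d)^2\big|\le Cn(\delta+\omega).
\end{equation}
For the selection term, $\wt P\wt\mu=\wt\mu$ implies $\wt P\nu=\nu+(\bar P-\wt P)(\wt\mu-\nu)$. Since $\E[\nu'\wt\eps]=0$,
\begin{equation}\label{eq:selhom}
 |\nu'\E[\wt P\wt\eps]|\le\|\wt\mu-\nu\|_2\|\bar P\wt\eps\|_2\le Cs .
\end{equation}
Replacing $\wt h$ by $h$, we conclude that $S^*=S+O(\delta+\omega)$.
\end{proof}

\subsection{Supporting Lemmas}

\begin{lemma}[The Sample Denominator]\label{lem:den}
Under Assumptions~\ref{as:1} and~\ref{as:2}, $\|\Delta\|_4\le C\sqrt{s/n}$ and $\|\Delta-(1+H/h)q\|_2\le C\delta$.
\end{lemma}

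\begin{proof}
By \eqref{eq:replace}, $nh\Delta$ equals
\[
 \Pi'(\mu-\E\mu)+v'\mu
\]
up to an error that is $O(1)$ in $L^2$ and $O(n^{1/4})$ in $L^4$. Both displayed terms are $O(\sqrt{ns})$ in $L^4$, by \eqref{eq:mom} and $|v'\mu|\le|\bar Pv||x|$. This proves the first bound.

For the second, let $u=x-\mu$ and $u^0=\Pi-\mu^0$, so that $u^0-u=\mu-\mu^0-v$. The KKT conditions of the two restricted problems give $\mu'u\ge\mu'u^0$ and $(\mu^0)'u^0\ge(\mu^0)'u$. Therefore
\[
 0\le(\mu^0)'(u^0-u)\le(\mu-\mu^0)'(u-u^0)\le(\mu-\mu^0)'v\le|\bar Pv|^2 .
\]
Since $(h/H)\Pi=\mu^0-b$,
\[
 (h/H)\,\Pi'(\mu-\mu^0-v)=(\mu^0)'(u^0-u)-b'(\mu-\mu^0)+b'v .
\]
The right side has $L^2$ norm at most $C(s+\sqrt s|b|)\le Cn\delta$. Centering does not increase this norm, so $\|\Pi'(\mu-\E\mu)-\Pi'v\|_2\le Cn\delta$. Also $v'\mu=(h/H)\Pi'v+v'M$, where $\|v'M\|_2\le Cn\delta$ by \eqref{eq:M}. Add the two expansions and use $\Pi'v=nHq$.
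\end{proof}

\begin{lemma}[Second Moment of the Numerator]\label{lem:num}
Under Assumptions~\ref{as:1} and~\ref{as:2}, $|\E[\wt P\wt\eps]|\le C\sqrt s$ and
\[
 \E(\eps'\wh\Pi)^2=\nu'\Sigma_\eps\nu+D^2+2\nu'\Sigma_{\eps v}\E[\wt P\wt\eps]+O(s^{3/2}).
\]
\end{lemma}

\begin{proof}
The first claim follows from $|\wt P\wt\eps|\le|\bar P\wt\eps|$. For the second, \eqref{eq:replace} lets us replace $\wh\Pi$ by $\mu$. Put $F=\eps'(\mu-\nu)-D$ and $\wt F=\wt\eps'(\wt\mu-\nu)-D$. Then
\begin{equation}\label{eq:expand}
 \E(\eps'\mu)^2=\nu'\Sigma_\eps\nu+D^2+\E[(2\nu'\eps+2D+F)F].
\end{equation}

We first evaluate the last expectation in the Gaussian model. Integration by parts gives $\E\wt F=0$. The gradients of $\wt F$ in $\wt\eps$ and $\wt v$ are $\wt\mu-\nu$ and $\wt P\wt\eps$. The Poincar\'e inequality therefore gives $\E\wt F^2\le Cs$. Since $\E\wt\mu=\nu$, a second integration by parts gives $\E[(\nu'\wt\eps)\wt F]=\nu'\Sigma_{\eps v}\E[\wt P\wt\eps]$. The Gaussian value is thus $2\nu'\Sigma_{\eps v}\E[\wt P\wt\eps]+O(s)$.

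The last expectation in \eqref{eq:expand} differs from its Gaussian value by
\[
 \E[(2\nu'\eps+2D+F+\wt F)(F-\wt F)]+2\E[\nu'(\eps-\wt\eps)\wt F].
\]
As $\nu=\bar P\nu$, the second term is at most $2|\nu|\|W\|_2\|\wt F\|_2\le Cs^{3/2}$ in absolute value. For the first,
\[
 |F-\wt F|=|(\eps-\wt\eps)'(\mu-\nu)+\wt\eps'(\mu-\wt\mu)|\le W\big(|\mu-\nu|+|\bar P\wt\eps|\big),
\]
and the last factor has $L^6$ norm $O(\sqrt s)$. Moreover, $\|\eps'(\mu-\nu)\|_3\le\|\bar P\eps\|_4\|\mu-\nu\|_{12}\le Cs$, so $\|2\nu'\eps+2D+F+\wt F\|_3\le C\sqrt n$. H\"older's inequality with exponents $3$, $2$, and $6$ bounds the first term by $C\sqrt n\cdot(s/\sqrt n)\cdot\sqrt s=Cs^{3/2}$.
\end{proof}

\section{Proofs of the Propositions, Theorem~\ref{thm:feasible}, and Corollary~\ref{cor}}

\subsection{Proof of Proposition~\ref{prop:env}}

\begin{proof}
Put $\theta=1/c_\lambda$, and let $\wt u=\wt x-\wt\Pi$ be the residual of the full Gaussian problem.

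\emph{Step 1: The set $\bar E$.} By \eqref{eq:conc}, the premise of \eqref{eq:pred} holds for $\wt v$ with probability at least $1-n^{-3}$. Since $\|\wt\Pi-\Pi\|_2\le C\sqrt n$ and $\bar\lambda\to\infty$,
\begin{equation}\label{eq:nu}
 |\E\wt u|=|\Pi-\nu|\le\{2(1+\theta)/\kappa_0+o(1)\}\bar\lambda\sqrt s .
\end{equation}
The condition on $\vartheta$ lets us fix $\eta\in(0,1-\theta)$ with $\vartheta(1-\theta-\eta)^2>4(1+\theta)^2\overline\phi/\kappa_0^2$. Define
\[
 \bar E=\{j:|z_j'\E\wt u|\ge(1-\theta-\eta)\bar\lambda\}.
\]
If $\bar E$ contained $\lceil\vartheta s\rceil$ indices, summing $(z_j'\E\wt u)^2$ over them would give $\vartheta s(1-\theta-\eta)^2\bar\lambda^2\le\overline\phi|\E\wt u|^2$. This contradicts \eqref{eq:nu} for large $n$.

\emph{Step 2: Gaussian errors.} Each $z_j'\wt u$ is a one-Lipschitz function of $\wt v$. By \eqref{eq:conc}, with probability at least $1-n^{-3}$ we have $|z_j'\wt u|\le(1-\eta)\bar\lambda$ for all $j\notin\bar E$. On this event $\wt E\subseteq\bar E$, and $\wt\Pi$ equals the fit $\mu(\wt x)$ that uses only the columns in $\bar E$. For $j\notin\bar E$ define
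\[
 f_j(w)=z_j'\{\Pi+w-\mu(\Pi+w)\}.
\]
This function is one-Lipschitz and depends on $w$ only through $P_{\bar E\cup\{j\}}w$. Since $\E|\wt\Pi-\mu(\wt x)|\le C/n$, we have $|\E f_j(\wt v)|\le(1-\theta-\eta)\bar\lambda+C/n$. Another use of \eqref{eq:conc} gives
\begin{equation}\label{eq:fj}
 \P\big(|f_j(\wt v)|>(1-\eta)\bar\lambda+C/n\big)\le2e^{-\ell}.
\end{equation}

\emph{Step 3: General errors.} Let $T=n^{1/6}$ and $v_i^\circ=v_i\ind\{|v_i|\le T\}$. Then $\P(v\ne v^\circ)\le KnT^{-24}=Kn^{-3}$. Let $w_i$ be $v_i^\circ$ centered and rescaled to have the variance of $v_i$. Truncation changes the mean and variance by $O(T^{-22})$, so $|w-v^\circ|\le1$, $|w_i|\le2T$, and $\E w_i^4\le C$.

The sum $X=\sum_iw_i^4$ has independent terms in $[0,16T^4]$. The inequality $e^a\le1+2a$ on $[0,1]$ gives $\P(X>2\E X+16T^4t)\le e^{-t}$ for $t>0$. Hence $\|X\|_{\ell/2}\le C(n+\ell T^4)\le Cn$, by Assumption~\ref{as:2}(v).

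For each $j\notin\bar E$, apply Lemma~\ref{lem:coupling} with $m=\ell$ and \eqref{eq:lev}. It gives a coupling, which may depend on $j$, under which
\[
 \|f_j(w)-f_j(\wt v)\|_\ell\le C\ell s/\sqrt n\le C\bar\lambda\sqrt{s^2\ell/n}=o(\bar\lambda).
\]
By Markov's inequality, the difference exceeds $e$ times this bound with probability at most $e^{-\ell}$. Combining this with \eqref{eq:fj} yields $\P(|f_j(w)|>(1-\eta/2)\bar\lambda)\le3e^{-\ell}$.

Take a union bound over $j$. With probability at least $1-Cn^{-3}$, we have $|f_j(v)|\le(1-\eta/2)\bar\lambda+1<\bar\lambda$ for all $j\notin\bar E$. The restricted solution then satisfies the KKT conditions of the full problem, strictly outside $\bar E$. Hence $E\subseteq\bar E$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rank}}

\begin{proof}
The traces are bounded by $Cn$, so Proposition~\ref{prop:env} lets us use the restricted problem in both models.

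\emph{Step 1: The Gaussian variance.} Apply \eqref{eq:BZ} to $f(g)=\Sigma_v^{-1/2}A\mu(\Pi+\Sigma_v^{1/2}g)$. Its Jacobian $\Sigma_v^{-1/2}A\wt P\Sigma_v^{1/2}$ has trace $\tr(A\wt P)$, so
\[
 \Var\{\tr(A\wt P)\}\le\E\tr(A\wt PA\wt P)+C\,\E|\bar PA\Sigma_v^{-1/2}g|^2\le Cs .
\]
This proves the claim for Gaussian errors.

\emph{Step 2: Few coordinates are near the threshold.} Let $X$ have the columns $z_j$, $j\in\bar E$, and put $G=X'X$. For a response $w$, write $\mu(w)=X\gamma$, $\zeta=X'\{w-\mu(w)\}$, and $\chi=\gamma+\zeta$. These are functions of $U=X'w=G\gamma+\zeta$. By the KKT conditions, $j$ is in the equicorrelation set exactly when $|\chi_j|\ge\bar\lambda$.

Change $U_j$ by $t$, holding the other coordinates fixed, and let $\dot\gamma,\dot\zeta,\dot\chi$ be the resulting increments. Monotonicity of the subdifferential of the absolute value gives $\dot\gamma_l\dot\zeta_l\ge0$ for each $l$. For $l\ne j$ we have $(G\dot\gamma)_l=-\dot\zeta_l$. Since $G_{jj}=1$, the Cauchy--Schwarz inequality gives
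\[
 (G\dot\gamma)_j^2\le\dot\gamma'G\dot\gamma\le\dot\gamma_j(G\dot\gamma)_j .
\]
It follows that $|t|=|(G\dot\gamma)_j+\dot\zeta_j|\le|\dot\gamma_j|+|\dot\zeta_j|=|\dot\chi_j|$. Thus the values of $U_j$ that place $\chi_j$ in a given interval lie in an interval of the same length. In the Gaussian model, $U_j$ has conditional variance at least $\underline\phi/K$ given the other coordinates. Therefore
\[
 \P\big(\big||\wt\chi_j|-\bar\lambda\big|\le a\big)\le Ca\qquad(a>0).
\]

\emph{Step 3: Comparison of the two models.} The eigenvalues of $G$ lie in $[\underline\phi,\overline\phi]$, so $|\chi-\wt\chi|\le CW$. An index in the symmetric difference $E\triangle\wt E$ must satisfy $||\wt\chi_j|-\bar\lambda|\le a$ or $|\chi_j-\wt\chi_j|>a$. With $a=(s/n)^{1/3}$, \eqref{eq:W} gives
\[
 \E|E\triangle\wt E|\le Csa+C\E[W^2]/a^2\le Cs(s/n)^{1/3}.
\]
The matrices $P-P_{E\cap\wt E}$ and $\wt P-P_{E\cap\wt E}$ are projections whose ranks sum to $|E\triangle\wt E|$. Hence $|\tr\{A(P-\wt P)\}|\le C|E\triangle\wt E|$, and Step~1 completes the proof.
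\end{proof}

\subsection{Proof of Theorem~\ref{thm:feasible}}

\begin{proof}
We work on $\mathcal G\cap\{\wh h>h/2\}$, whose probability tends to one. Recall that $\wh h-h=O_p(\sqrt{s/n})$. The centering terms do not depend on $c$, so each regret bound follows from the expansion that precedes it.

\emph{Step 1: Part (i).} We have $\wh\eps=\eps-(\check\beta-\beta)x$. Chebyshev's inequality then shows that $\wh\sigma_\eps^2-\sigma_\eps^2$ and $\wh\sigma_{\eps v}-\sigma_{\eps v}$ are $O_p(n^{-1/2})$. As in MNS, put $\wh q=v'\mu/(n\wh h)$ and write
\[
 \frac{|\mu|^2}{n\wh h^2}=\frac{\dist(\mu)^2}{n\wh h^2}+\frac{(1-\wh q)^2}{H}.
\]
By \eqref{eq:mom} and \eqref{eq:dist}, $\dist(\mu)^2/n=\mathcal A+O_p(\delta)$. By \eqref{eq:M}, $\wh q=(hq+v'M/n)/\wh h=q+O_p(\delta)$, so $(1-\wh q)^2=1-2q+O_p(\delta)$. Using \eqref{eq:d2}, we obtain
\[
 \wh S=B_n+\frac{\wh\sigma_\eps^2\mathcal A+\wh\sigma_{\eps v}^2\E[d^2+d]/n}{\wh h^2}+O_p(\delta+\omega).
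\]
The middle term is $S+O_p(R\sqrt{s/n})=S+O_p(\delta)$. Theorem~\ref{thm:main}(iii) now gives part (i).

\emph{Step 2: The sandwich term.} If $A$ is diagonal with independent centered entries of bounded variance, then by \eqref{eq:lev},
\begin{equation}\label{eq:frob}
 \E|\bar PA\bar P|^2=\sum_i\E[A_{ii}^2]\bar P_{ii}^2\le Cs^2/n .
\end{equation}
Taking $A=\diag(\eps_i^2)-\Sigma_\eps$ shows that $\bar P\diag(\eps_i^2)\bar P$ has operator norm $O_p(1)$. Hence $\sum_i\eps_i^2(\mu_i-\nu_i)^2=O_p(s)$. By \eqref{eq:lev}, $\max_i\mu_i^2=O_p(s)$ and $\max_i\nu_i^2\le Cs$. The first bound gives $\sum_i(\wh\eps_i-\eps_i)^2\mu_i^2=O_p(s)$. The second gives $\Var(\sum_i\eps_i^2\nu_i^2)\le Cns$.

The vectors $(\wh\eps_i\mu_i)_i$ and $(\eps_i\nu_i)_i$ thus differ by $O_p(\sqrt s)$ in norm, and the latter has norm $O_p(\sqrt n)$. Therefore
\[
 \sum_i\wh\eps_i^2\mu_i^2=\nu'\Sigma_\eps\nu+O_p(\sqrt{ns}).
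\]

\emph{Step 3: The bias term and part (ii).} With $A=\diag(\eps_ix_i)-\Sigma_{\eps v}$,
\[
 \sum_iP_{ii}\wh\eps_ix_i=\tr(\Sigma_{\eps v}P)+\tr(P\bar PA\bar P)-(\check\beta-\beta)\sum_iP_{ii}x_i^2 .
\]
The second term is at most $\sqrt d\,|\bar PA\bar P|=O_p(\sqrt s)$ in absolute value, by \eqref{eq:frob}. The third is $O_p(s/\sqrt n)$ by \eqref{eq:lev}. By Proposition~\ref{prop:rank}, the square of the left side is $D^2+O_p(s^{3/2}+n\omega)$. Hence
\[
 \wh S^*=\frac{\nu'\Sigma_\eps\nu+D^2}{n\wt h^2}+O_p(\sqrt{s/n}+\omega).
\]
The selection term in \eqref{eq:Sstar} is $O(\sqrt{s/n})$ by Lemma~\ref{lem:num}, and $\delta=o(\sqrt{s/n})$. Part (ii) follows from Theorem~\ref{thm:main}(ii).
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
In part (i), $\E[d^2+d]\asymp s^2$, so $S\asymp R$. The first two claims follow from \eqref{eq:relative} and Theorems~\ref{thm:main} and~\ref{thm:feasible}.

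In part (ii), the approximation term is $O(\sqrt s\lambda)$ by \eqref{eq:nu}, and $\sqrt{s/n}\le C\sqrt s\lambda=o(s^2/n)$. Thus $\bar Q\asymp s^2/n$, and the error in Theorem~\ref{thm:feasible}(ii) is $o_p(\bar Q)$.

Finally, suppose a criterion equals a common term plus $\bar Q_c$ up to errors of at most $\eta\bar Q_c$, with $\eta<1$. At its minimizer, $\bar Q_c$ is at most $(1+\eta)/(1-\eta)$ times the minimum. This gives both ratio statements.
\end{proof}

To see that the partial beta-min condition suffices for part (i), note that it provides $k_c\to\infty$ strong coordinates with $k_c\le s_c\le Ck_c$. Lemma~F.1 of MNS shows, deterministically, that $d_c\ge k_c$ whenever the premise of \eqref{eq:pred} holds. Hence $\E\wt d_c\ge(1-n^{-3})k_c$, while $\E d_c=\E\wt d_c+o(s_c)$ by Proposition~\ref{prop:rank}.

\section{Proof of Theorem~\ref{thm:lower}}

In the design below, $k$ columns sit at the selection threshold, and one further column is correlated with their average. Whether that column enters changes the selection term by a constant factor. Its probability of entering changes under a shift of $\Pi$ that is too small to detect reliably.

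\begin{proof}
\emph{Step 1: The design.} Let $\mathsf H$ be the $k\times k$ Kronecker power of $\ind\ind'-2I_4$. It has entries $\pm1$, orthogonal columns, and row sums $\sqrt k$. Label the observations by $(a,\iota_0,\iota_1,\iota_2)\in[k]\times\{\pm1\}^3$, using each label equally often. Define vectors in $\R^n$ by their entries,
\[
 e_j=\frac{\mathsf H_{aj}}{\sqrt n},\qquad f_j=\frac{\iota_0\mathsf H_{aj}}{\sqrt n}\quad(j\in[k]),\qquad
 g_1=\frac{\iota_1}{\sqrt n},\qquad g_2=\frac{\iota_2}{\sqrt n}.
\]
They are orthonormal. The unit vectors $\bar e=k^{-1/2}\sum_je_j$ and $\bar f=k^{-1/2}\sum_jf_j$ have entries $1/\sqrt n$ and $\iota_0/\sqrt n$. Candidate $c\in\{1,2\}$ has $\bar\lambda=4\sqrt{\log n}$ and the unit columns
\[
 e_1,\dots,e_k,\qquad f_1,\dots,f_k,\qquad(g_c+\bar f)/\sqrt2,\qquad g_{3-c}.
\]
Fix a constant $t_0\ge2$, to be chosen below. Under $\P_\pm$ let $t=\pm t_0$, $\beta=0$, and
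\[
 \Pi=\sqrt n\,\bar e+\bar\lambda\sqrt k\,\bar f+(\theta+t)g_1+(\theta-t)g_2,\qquad
 \theta=(\sqrt2-\sqrt k)\bar\lambda+\sqrt{k/(2\pi)}.
\]
The errors are Gaussian with unit variances and $\E[\eps_iv_i]=\frac12+\varrho\iota_0$. We take $\varrho=0$ for part (i) and $\varrho=\frac14$ for part (ii).

The dictionary entries are bounded by $\sqrt2$, the Gram matrices have eigenvalues between $1-2^{-1/2}$ and $1+2^{-1/2}$, and $\max_i|\Pi_i-1|\to0$. Each dictionary represents $\Pi$ exactly, with $s=2k+2$ nonzero coefficients. The $k$ coefficients on $\sqrt n\,e_j$ equal $k^{-1/2}$, which is of larger order than $\sqrt s\lambda$. Thus Assumptions~\ref{as:1} and~\ref{as:2} hold with $c_\lambda=\sqrt2$, and so does the partial beta-min condition. For large $n$ their constants do not depend on $t_0$, and neither do the constants in the $O(\cdot)$ terms below.

Write $\bar Q(t)$ for the AMSE component of candidate 1. Exchanging $\iota_1$ and $\iota_2$ shows that the component of candidate 2 is $\bar Q(-t)$. It suffices to study candidate 1.

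\emph{Step 2: The LASSO solution.} The problem separates into three orthogonal blocks: the $e_j$, the column $g_2$, and the remaining columns. Put $\xi_0=g_1'v$, $\xi_j=f_j'v$, and
\[
 Y=\xi_0+\sqrt{k/(2\pi)}-k^{-1/2}\sum_{j=1}^k(\xi_j)_- .
\]
The variable $Y$ is centered and $\sqrt2$-Lipschitz in $v$, so $\E Y^2\le2$. With probability $1-O(n^{-3})$, $Y$ and the coordinates of $v$ along all $e_j,f_j,g_1,g_2$ are at most $\bar\lambda$ in absolute value. We work on this event, whose complement contributes $o(1)$ to the expectations below. On it, $g_2$ and all $e_j$ are selected.

Let $B\ge0$ solve
\[
 B+k^{-1/2}\sum_{j=1}^k\{(\xi_j-B/\sqrt k)_--(\xi_j)_-\}=(t+Y)_+ .
\]
The left side is continuous, strictly increasing, and between $B$ and $2B$. Hence $(t+Y)_+/2\le B\le(t+Y)_+$. We claim that the fit in the third block is
\[
 B(g_1+\bar f)+\sum_{j=1}^k(\xi_j-B/\sqrt k)_+f_j .
\]
Indeed, its residual $u$ satisfies
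\[
 f_j'u=\bar\lambda-(\xi_j-B/\sqrt k)_-,\qquad(g_1+\bar f)'u/\sqrt2=\bar\lambda-(t+Y)_-/\sqrt2 .
\]
Both exceed $-\bar\lambda$ for large $n$, so the KKT conditions hold.

Let $N=\{j\in[k]:\xi_j>B/\sqrt k\}$ and $w=g_1+k^{-1/2}\sum_{j\in[k]\setminus N}f_j$. Almost surely on our event,
\begin{equation}\label{eq:Pex}
 P=\sum_{j=1}^ke_je_j'+g_2g_2'+\sum_{j\in N}f_jf_j'+\ind\{t+Y>0\}\frac{ww'}{|w|^2}.
\end{equation}

\emph{Step 3: The approximation and complexity terms.} By \eqref{eq:nu}, both $\nu$ and $\Pi$ are within $O(\sqrt{k\log n})$ of $\sqrt n\,\bar e$. Thus $\wt h=1+O(\sqrt{k\log n/n})=1+o(k^{-1/2})$. Since $\Sigma_\eps=I$, the approximation term is $\dist(\nu)^2/(n\wt h^2)=O(k\log n/n)=o(k^{3/2}/n)$.

Let $V$ be the span of $g_1,f_1,\dots,f_k$. Multiplication by $\iota_0$ maps $V$ into $V^\perp$, and it maps each of $e_j$ and $g_2$ to a vector orthogonal to itself. So \eqref{eq:Pex} gives $\tr(\Sigma_{\eps v}P)=d/2$. Let $\Phi$ be the standard normal distribution function. The empirical distribution function of the $\xi_j$ has expected uniform distance $O(k^{-1/2})$ from $\Phi$, by the Dvoretzky--Kiefer--Wolfowitz inequality. Therefore
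\[
 \E d=k+k\,\E[1-\Phi(B/\sqrt k)]+O(\sqrt k)=\tfrac32k-\E[B]\sqrt{k/(2\pi)}+O(\sqrt k),
\]
and
\begin{equation}\label{eq:compl}
 \frac{D^2}{n\wt h^2}=\frac{9k^2}{16n}-\Big\{\frac{3\E[B]}{4\sqrt{2\pi}}+O(1)\Big\}\frac{k^{3/2}}{n}.
\end{equation}

We have $\E B\ge t_0/2$ when $t=t_0$, and $\E B\le\sqrt2$ when $t=-t_0$. The error in Theorem~\ref{thm:main}(ii) is $O(k^{3/2}/n)$. If $\varrho=0$, the selection term is $O(k/n)$ by \eqref{eq:selhom}. In that case $\bar Q(t)\asymp k^2/n$, and a sufficiently large fixed $t_0$ gives
\begin{equation}\label{eq:gap1}
 \bar Q(-t_0)-\bar Q(t_0)\ge k^{3/2}/n .
\end{equation}

\emph{Step 4: The selection term.} Let $\varrho=\frac14$. Since $|\E[P\eps]|\le C\sqrt k$ and $\Sigma_{\eps v}\bar e=\bar e/2+\varrho\bar f$,
\[
 \nu'\Sigma_{\eps v}\E[P\eps]=\sqrt n\,\E[(\bar e/2+\varrho\bar f)'P\eps]+o(\sqrt{nk}).
\]
By \eqref{eq:Pex}, $P\bar e=\bar e$, so $\E[\bar e'P\eps]=o(1)$. Next, $\E[\eps\mid v]=v/2+\varrho\diag(\iota_0)v$. The vector $P\bar f$ lies in $V$ and depends only on the projection of $v$ onto $V$. Since $\diag(\iota_0)P\bar f\in V^\perp$, it follows that $\E[\bar f'P\eps]=\E[\bar f'Pv]/2$.

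With $\alpha=1-|N|/k$, \eqref{eq:Pex} gives
\[
 \frac{\bar f'Pv}{\sqrt k}=\frac1k\sum_{j\in N}\xi_j
 +\ind\{t+Y>0\}\frac{\alpha}{1+\alpha}\Big(\frac{\xi_0}{\sqrt k}+\frac1k\sum_{j\in[k]\setminus N}\xi_j\Big).
\]
Because $B=O_p(1)$, we have $\alpha\to_p1/2$, and the two averages converge in probability to $(2\pi)^{-1/2}$ and $-(2\pi)^{-1/2}$. The left side is bounded in $L^2$, so we may take expectations. The selection term is therefore
\[
 \varrho\sqrt{\frac{k}{2\pi n}}\Big\{1-\frac13\P(t+Y>0)+o(1)\Big\}.
\]
By Step~3, $\bar Q(t)$ equals this term plus $9k^2/(16n)+o(\sqrt{k/n})$. This proves the last sentence of part (ii). Chebyshev's inequality gives $\P(|Y|<t_0)\ge1/2$, so for large $n$,
\begin{equation}\label{eq:gap2}
 \bar Q(-t_0)-\bar Q(t_0)\ge\frac{\varrho}{7}\sqrt{\frac{k}{2\pi n}} .
\end{equation}

\emph{Step 5: Testing.} By \eqref{eq:gap1} and \eqref{eq:gap2}, candidate 1 is better under $\P_+$ and candidate 2 under $\P_-$, by at least a constant times $a_n$. We finish with Le Cam's two-point argument. The two laws of $(y,x)$ are Gaussian with a common covariance matrix whose eigenvalues are at least $1/4$. Their means are $2\sqrt2\,t_0$ apart. The Neyman--Pearson lemma then gives, for every rule,
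\[
 \P_+(\check c=2)+\P_-(\check c=1)\ge2\Phi(-2\sqrt2\,t_0)>0 .\qedhere
\]
\end{proof}

\section{Gaussian Coupling of Low-Leverage Projections}

The argument below is that of \citet{Bonis}, as developed by \citet{FK}. We include it because we need a version for projections of non-identically distributed errors, with explicit dependence on the order $m$.

\begin{lemma}[Coupling]\label{lem:coupling}
Let $\xi_1,\dots,\xi_n$ be independent centered random vectors in $\R$ or in $\R^2$, with $\E|\xi_i|^4\le K$ and covariance eigenvalues at least $1/K$. Let $\wt\xi_i$ be independent centered Gaussian vectors with the same covariances. Stack them as the rows of $\xi$ and $\wt\xi$. Let $P_0$ be an orthogonal projection on $\R^n$ with diagonal entries at most $\rho$. For every $m\ge2$ there is a coupling such that
\[
 \|P_0(\xi-\wt\xi)\|_m\le Cm\rho\,\Big\|\sum_i|\xi_i|^4\Big\|_{m/2}^{1/2},
\]
where $C$ depends only on $K$.
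\end{lemma}

\begin{proof}
Write $\mathsf M=\|\sum_i|\xi_i|^4\|_{m/2}^{1/2}$. We may assume $\mathsf M<\infty$, and we have $\mathsf M\ge\sqrt n/K$. In orthonormal coordinates, the covariance matrix of $P_0\xi$ has eigenvalues in $[1/C,C]$. Standardizing gives a vector $X=\sum_iA_i\xi_i$ with identity covariance, where $|A_i|^2\le C\rho$ and $\sum_iA_iA_i'\preceq KI$. It suffices to bound the Wasserstein distance $\mathcal W_m(X,G)$ to a standard Gaussian vector $G$, since a coupling of the projections extends to $(\xi,\wt\xi)$ by gluing.

\emph{Step 1: Interpolation.} Take $G$ independent of $\xi$. The laws of $X\cos\alpha+G\sin\alpha$, $0\le\alpha\le\pi/2$, satisfy the continuity equation. The velocity field is the conditional expectation of $G\cos\alpha-X\sin\alpha$ given the current position. The $\mathcal W_m$ distance between the endpoints is at most the integral of the $L^m$ norm of the velocity \citep[Theorem~8.3.1]{AGS}. With $\tau=\tan\alpha$,
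\begin{equation}\label{eq:flow}
 \mathcal W_m(X,G)\le\int_0^\infty\big\|\E[G-\tau X\mid X+\tau G]\big\|_m\frac{d\tau}{(1+\tau^2)^{3/2}} .
\end{equation}

\emph{Step 2: An exchangeability identity.} Fix $\tau$. Let $\xi^*$ be an independent copy of $\xi$, and put $\eta_i=\xi_i^*-\xi_i$ and $a_i=A_i\eta_i/\tau$. Let $\chi(a)=\ind\{|a|\le m^{-1/2}\}$ and $\Xi(a)=\exp(a'G-|a|^2/2)$. For bounded measurable $f$, a Gaussian change of measure gives
\[
 \E\big[a_i\chi(a_i)\{1+\Xi(a_i)\}f(X+\tau G)\big]
 =\E\big[a_i\chi(a_i)\{f(X+\tau G)+f(X+\tau a_i+\tau G)\}\big].
\]
The right side is zero, because exchanging $\xi_i$ and $\xi_i^*$ reverses its sign. Also $\E[\tau\sum_ia_i\mid\xi,G]=-X$. So with
\[
 \zeta_i=\tau^2a_i\big[1-\chi(a_i)\{1+\Xi(a_i)\}/2\big],
\]
the conditional expectation in \eqref{eq:flow} equals $\E[G+\sum_i\zeta_i\mid X+\tau G]$. Its norm is at most
\begin{equation}\label{eq:split}
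 \Big\|\sum_i(\zeta_i-\E[\zeta_i\mid G])\Big\|_m+\Big\|G+\sum_i\E[\zeta_i\mid G]\Big\|_m .
\end{equation}

\emph{Step 3: Bounding the two terms.} For nonrandom $a$, the component of degree $j$ in the Hermite expansion of $\Xi(a)$ has $L^m$ norm at most $(\sqrt m|a|)^j/\sqrt{j!}$, by hypercontractivity. Put $\psi(a)=a'G-\chi(a)\{\Xi(a)-\Xi(-a)\}/2$. When $\chi(a)=1$, it contains only odd degrees $j\ge3$. Hence
\begin{equation}\label{eq:herm}
 \chi(a)\|\Xi(a)-1\|_m\le C\sqrt m|a|,\qquad
 \|\psi(a)\|_m\le C\min\{\sqrt m|a|,(\sqrt m|a|)^3\}.
\end{equation}

Given $(\xi,\xi^*)$, the $L^m$ norm of $\zeta_i$ is at most $C\sqrt m\,\tau^2|a_i|^2\le C\sqrt m\rho|\eta_i|^2$. This follows from \eqref{eq:herm} if $\chi(a_i)=1$, and from $1<\sqrt m|a_i|$ otherwise. Apply the first inequality in \eqref{eq:MZ} conditionally on $G$, and then Minkowski's inequality conditionally on $(\xi,\xi^*)$. The first term in \eqref{eq:split} is then at most
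\[
 2\sqrt m\,\Big\|\sum_i|\zeta_i|^2\Big\|_{m/2}^{1/2}
 \le Cm\rho\,\Big\|\sum_i|\eta_i|^4\Big\|_{m/2}^{1/2}\le Cm\rho\,\mathsf M .
\]

For the second term, $\eta_i$ is symmetric and $\tau^2\sum_i\E[a_ia_i']=2I$. Therefore
\[
 G+\sum_i\E[\zeta_i\mid G]=\frac\tau2\sum_iA_iy_i,\qquad y_i=\E[\eta_i\psi(a_i)\mid G].
\]
By \eqref{eq:herm} and the fourth-moment bound, $\|y_i\|_m\le C\min\{\sqrt{m\rho}/\tau,(m\rho)^{3/2}/\tau^3\}$. Since $|\sum_iA_iy_i|^2\le K\sum_i|y_i|^2$, the second term in \eqref{eq:split} is at most
\[
 C\sqrt n\min\{\sqrt{m\rho},(m\rho)^{3/2}/\tau^2\}.
\]
Its integral over $\tau>0$ is $2C\sqrt n\,m\rho$. Substituting both bounds in \eqref{eq:flow} and using $\sqrt n\le K\mathsf M$ proves the lemma.
\end{proof}

\end{document}
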